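# (Near) Dimension Independent Private Learning under Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain & Thakurta (2014) showed that generalized linear models can be learned privately with excess risk independent of the dimension $p$, provided the learner may output any vector in $\mathbb R^p$. They noted that their algorithms lose a factor $\sqrt p$ if the output merely has to be nonnegative. We address the resulting open problem: *Which convex constraints on the output are compatible with (near) dimension independent private learning?*

We first show that nonnegativity is essentially free. An efficient $(\epsilon,\delta)$-private algorithm outputs a nonnegative model with excess risk $\tilde O(1/\sqrt{n\epsilon})$ and no dependence on $p$. This is the optimal unconstrained rate.

Next, we characterize the convex sets for which $\mathrm{polylog}(p)$ records suffice under pure or concentrated privacy. For subsets of the orthant or of the semidefinite cone, the condition is that a polytope inside the set, with quasi-polynomially many vertices, approximates the feasible points of norm at most one.

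Finally, under $(\epsilon,\delta)$-privacy we determine the dependence on $p$, up to logarithms, for every permutation invariant packing constraint and for the semidefinite cone. Both the cube $[0,1]^p$ and the semidefinite cone require $\tilde\Theta(p^{1/4}/\epsilon)$ records.

## 1. Introduction

Private convex optimization in $p$ dimensions needs about $\sqrt p/\epsilon$ records in the worst case (Bassily et al., 2014). Generalized linear models (GLMs) escape this bound. A Gaussian perturbation has large norm, but its inner product with any fixed feature vector is small (Jain & Thakurta, 2014).

This argument needs the perturbed vector to be an acceptable output, and often it is not. Mixture weights must be nonnegative, coefficients may have prescribed signs, and a learned metric must be positive semidefinite. Projecting the noise onto the constraint set introduces a bias that accumulates over coordinates. Jain & Thakurta (2014, Section 7) identify this as the first limitation of their work, with the positive orthant as their example. Lower bounds for the Euclidean ball have since suggested that constraints simply bring the dimension back.

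We show that the cost depends on the constraint, in a way that Gaussian width does not detect. As in the unconstrained theory, the learner competes with feasible vectors of norm at most one. Its own output must be exactly feasible but may have large norm. The table gives $\epsilon$ times the sample size needed for a small constant excess risk, up to logarithms.

| Constraint in $\mathbb R^p$ | Earlier upper bound | Tight bound proved here |
|---|---|---|
| Positive orthant | $\sqrt p$ | $1$ |
| Product of second-order cones of dimension $k$ | $\sqrt p$ | $\sqrt k$ |
| Cube $[0,1]^p$ | $\sqrt p$ | $p^{1/4}$ |
| Positive semidefinite matrices | $\sqrt p$ | $p^{1/4}$ |

The algorithms share one idea. They write the model as the mean of a random feasible vector that has a short description. This vector may be very long, as long as its inner product with each fixed unit vector is typically small.

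**Contributions:**

1. For a product of cones, we give an efficient algorithm whose risk depends only on the largest factor. On the orthant it attains the optimal unconstrained rate (Theorems 1 and 2).
2. For every convex set, we identify a geometric quantity that decides whether near dimension independence is possible under pure or concentrated privacy (Theorem 3). For sets with no obtuse angle at the origin, it is a vertex count (Theorem 4).
3. For packing constraints, we extend the characterization to $(\epsilon,\delta)$-privacy and make it tight under permutation invariance (Theorem 5). We also settle the semidefinite and second-order cones (Theorem 6).

## 2. Related Works

Song et al. (2021) sharpened the unconstrained bounds of Jain & Thakurta (2014) and contrasted them with lower bounds for constrained problems. Arora et al. (2022) found the optimal unconstrained rate. The recent analysis of objective perturbation by Watkins & Arora (2026) is also unconstrained.

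For constrained problems, the known bounds depend on $\sqrt p$ (Bassily et al., 2014) or on the Gaussian width of the comparator set (Talwar et al., 2014; Kasiviswanathan & Jin, 2016). That width is $\Theta(\sqrt p)$ in every row of the table. Private Frank–Wolfe methods (Talwar et al., 2014; Bassily et al., 2021) depend logarithmically on the number of vertices of a polytope. However, they depend polynomially on the length of those vertices, which must be of order $\sqrt p$ for the orthant. Abowd et al. (2021) study the cost of nonnegativity in the different setting of releasing counts.

We use several known ideas:

- Our random weights are those of precision sampling (Andoni et al., 2011).
- Thresholding over an unknown support follows Korolova et al. (2009), and per-record budgets follow Feldman & Zrnic (2021).
- The necessity half of Theorem 3 adapts the representation argument of Beimel et al. (2013). The sufficiency half turns stability into privacy by correlated sampling (Ghazi et al., 2021; Bun et al., 2023).
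- The $(\epsilon,\delta)$ lower bounds use fingerprinting (Bun et al., 2014) with Beta priors (Steinke & Ullman, 2017).
- The semidefinite algorithm uses the Gaussian sampling mechanism of Alabi et al. (2023).

## 3. Background and Problem Formulation

**Constrained Risk Minimization:** A record is a pair $(x,y)$ with $x\in\mathbb R^p$ and Euclidean norm $\|x\|\le1$. The loss $\ell(\cdot\,;y)$ is convex and 1-Lipschitz, and we may assume $\ell(0;y)=0$. Let $L(\theta)=\mathbb E\,\ell(\langle\theta,x\rangle;y)$, and let $\hat L$ be its average over $n$ i.i.d. records.

The constraint set $\mathcal C$ is closed, convex and contains $0$. Write $\mathcal C_1=\{\theta\in\mathcal C:\|\theta\|\le1\}$, and let $\theta^*$ minimize $L$ over $\mathcal C_1$. A *learner for $\mathcal C$* knows $\ell$ and always outputs $\theta_{priv}\in\mathcal C$. It has *excess risk* $\alpha$ if $\mathbb E L(\theta_{priv})-L(\theta^*)\le\alpha$ for every loss and distribution. Other norm bounds are handled by rescaling, which leaves cones unchanged.

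**Differential Privacy:** Two data sets are neighbors if they differ in one record.

**Definition 1.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal A(D)\in O]\le e^\epsilon\Pr[\mathcal A(D')\in O]+\delta$ for all neighbors $D,D'$ and events $O$. It is $\epsilon$-private (pure privacy) if $\delta=0$. It is $\rho$-zCDP (concentrated privacy) if the two output laws have Rényi divergence at most $q\rho$ at every order $q>1$.

We assume $\epsilon\le1$ and $\delta\le1/2$. The following facts are standard (Bun & Steinke, 2016; Mironov, 2017).

- Divergence $r$ at order $q$ gives $(r+\ln(1/\delta)/(q-1),\delta)$-privacy.
- $\epsilon$-privacy implies $(\epsilon^2/2)$-zCDP. Under $\rho$-zCDP, any two data sets have divergence at most $q\rho n^2$.
- **(G)** Suppose adaptively chosen vectors are released with $\mathcal N(0,\sigma^2I)$ noise, and their sensitivities satisfy $\sum_t\Delta_t^2\le\Delta^2$. Then $\sigma=2\Delta\sqrt{\ln(2/\delta)}/\epsilon$ gives $(\epsilon,\delta/2)$-privacy. This holds separately for each pair of neighbors.

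**Generalization:** We use two textbook facts (Shalev-Shwartz & Ben-David, 2014, Chapters 13 and 26).

- **(S)** Let $\mu\mapsto\bar\mu\in\mathbb R^p$ be linear on a compact convex set, and let $r$ be continuous and convex. Minimize $\hat L(\bar\mu)+\frac\alpha2\|\bar\mu\|^2+r(\mu)$. Changing one record moves the optimal $\bar\mu$ by at most $2/(\alpha n)$. The minimizer's expected suboptimality for the population objective is also at most $2/(\alpha n)$.
- **(R)** For a bounded set $\Theta$ independent of the data, $\mathbb E\sup_\Theta(L-\hat L)\le2\,\mathbb E\sup_{\theta\in\Theta}\langle\theta,\zeta\rangle$. Here $\zeta=\frac1n\sum_i\pm x_i$ with independent uniform signs, so $\mathbb E\|\zeta\|^2\le1/n$.

## 4. Private Risk Minimization over Products of Cones with No Dependence on Dimensions

Let $\mathcal C=\mathcal K_1\times\dots\times\mathcal K_J$, where each $\mathcal K_j$ is a closed convex cone with Euclidean projection $\Pi_j$. A subscript $j$ denotes the $j$-th block of a vector. Put
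$$h_j(z)=\|\Pi_jz\|=\max\{\langle z,a\rangle:a\in\mathcal K_j,\ \|a\|\le1\}.$$
This function is sublinear and 1-Lipschitz. Let $k$ bound $\mathbb E h_j(G)^2$ for all $j$, where $G$ is standard Gaussian. The largest block dimension is always a valid $k$. In particular, $k=1$ works for the orthant and for any pattern of sign constraints.

### 4.1. Frank–Wolfe Steps and Random Weights

Fix $T\ge2$ and $\gamma=T^{-1/2}$. Let $\bar\ell(z;y)$ be the average of $\ell(\cdot\,;y)$ over $[z-\gamma,z+\gamma]$. It is convex, 1-Lipschitz and within $\gamma$ of $\ell$, and its derivative is $(1/\gamma)$-Lipschitz. Let $F$ be its empirical risk. Given vectors $v_1,\dots,v_T$, set $\theta_0=0$, $\eta_t=2/(t+1)$ and
$$\tilde\theta_t=(1-\eta_t)\theta_{t-1},\qquad \theta_t=\tilde\theta_t+\eta_tv_t,\qquad g_t=-\nabla F(\tilde\theta_t)=\frac1n\sum_ic_{ti}x_i,\tag{1}$$
where $c_{ti}=-\bar\ell'(\langle\tilde\theta_t,x_i\rangle;y_i)\in[-1,1]$. Then $\theta_T=\sum_t\omega_tv_t$ with $\omega_t=\frac{2t}{T(T+1)}$. These weights sum to one, and $\sum_t\omega_t\eta_t\le4\gamma^2$.

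**Lemma 1.**
$$\hat L(\theta_T)-\hat L(\theta^*)\le2\gamma+\sum_t\omega_t\Big(\langle g_t,\theta^*-v_t\rangle+\frac1n\sum_i\min\Big\{\frac{\eta_t}{2\gamma}\langle x_i,v_t\rangle^2,\ 2|\langle x_i,v_t\rangle|\Big\}\Big).$$

*Proof.* Call the inner average $r_t$. Smoothness and the Lipschitz property give $F(\theta_t)\le F(\tilde\theta_t)-\eta_t\langle g_t,v_t\rangle+\eta_tr_t$. Convexity gives
$$F(\tilde\theta_t)-\eta_t\langle g_t,\theta^*\rangle\le F(\tilde\theta_t+\eta_t\theta^*)\le(1-\eta_t)F(\theta_{t-1})+\eta_tF(\theta^*).$$
Combine the two, unroll the recursion, and use $|F-\hat L|\le\gamma$. □

Let $\xi_j=\min\{U_j^{-1/2},\sqrt{2J}\}$, where the $U_j$ are independent and uniform on $(0,1)$. These weights concentrate the Euclidean norm of a vector in a single coordinate.

**Lemma 2.** *For $a\in\mathbb R^J_+$ and $Z=\max_j\xi_ja_j$, we have $\Pr[Z>s]\le\|a\|^2/s^2$ and $\|a\|/3\le\mathbb EZ\le2\|a\|$.*

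*Proof.* The tail bound is a union bound, and integrating it gives the upper bound on $\mathbb EZ$. Now let $\|a\|=1$. The indices with $a_j\ge1/\sqrt{2J}$ carry at least half of $\sum_j a_j^2$, and each has $\Pr[\xi_ja_j\ge1]=a_j^2$. Hence $\Pr[Z\ge1]\ge1-e^{-1/2}>1/3$. □

### 4.2. Reweighted Frank–Wolfe

Set
$$\Gamma^2=8T\ln T,\quad Q=\Gamma^2T,\quad\sigma=\frac{4\Gamma\sqrt{\ln(2/\delta)}}{n\epsilon},\quad\tau=\sigma\Big(\sqrt k+\sqrt{2\ln(8nQ/\delta)}\Big).$$

**Reweighted Frank–Wolfe:** Run (1) and output $\theta_T$, choosing each $v_t$ as follows.

1. Draw fresh weights $\xi_{t1},\dots,\xi_{tJ}$.
2. Put $\hat u_{tij}=\xi_{tj}x_{ij}$ if this vector has norm in $(\gamma,1/\gamma]$, and $\hat u_{tij}=0$ otherwise.
3. Call record $i$ *retired* if $\sum_{s\le t}\sum_j\|\hat u_{sij}\|^2>\Gamma^2$. Put $u_{tij}=0$ for retired records and $u_{tij}=\hat u_{tij}$ for the others.
4. Let $I_t=\{j:u_{tij}\ne0\text{ for some }i\}$. For $j\in I_t$, compute $z_{tj}=\frac1n\sum_ic_{ti}u_{tij}+\sigma G_{tj}$ with fresh standard Gaussians $G_{tj}$.
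5. Let $j$ be the first maximizer of $h_j(z_{tj})$ in $I_t$. If this value exceeds $\tau$, let $v_t$ equal $3\xi_{tj}\Pi_jz_{tj}/\|\Pi_jz_{tj}\|$ on block $j$ and zero elsewhere. Otherwise, or if $I_t$ is empty, let $v_t=0$.

The output lies in $\mathcal C$. The algorithm uses $O(Tnp)$ arithmetic operations and loss evaluations, and at most $TJ$ projections.

**Theorem 1** (Privacy guarantee)**.** *Reweighted Frank–Wolfe is $(\epsilon,\delta)$-private.*

**Theorem 2** (Utility guarantee)**.** *Let $\lambda=\ln(2n/\delta)$ and $T=\lceil n\epsilon/\sqrt{k+\lambda}\rceil$, and output $0$ if $T=1$. The excess risk is*
$$O\Big(\frac{\lambda\,(k+\lambda)^{1/4}}{\sqrt{n\epsilon}}\Big).$$
*On the positive orthant this is $O(\ln^{5/4}(2n/\delta)/\sqrt{n\epsilon})$, for every $p$.*

*Proof of Theorem 1.* Fix all the weights and a pair of neighbors $D,D'$. The vectors $u_{tij}$ of record $i$ depend only on $x_i$. Their squared norms sum to at most $\Gamma^2$, so at most $Q$ of them are nonzero.

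Consider the variant that uses $I_t(D)\cup I_t(D')$ in step 4. Given the earlier releases, its $t$-th release has sensitivity at most $(\|u_{ti}\|+\|u'_{ti}\|)/n$, where $i$ is the differing record. The squares of these sensitivities sum to at most $(2\Gamma/n)^2$. By (G), the variant satisfies the $(\epsilon,\delta/2)$ inequality on $D,D'$.

On either data set, the variant examines at most $Q$ extra pairs $(t,j)$, and each holds pure noise. It agrees with the algorithm unless one of these has $\sigma h_j(G_{tj})>\tau$. By Gaussian concentration, this has probability at most $\delta/8$. The total additive term is at most $\delta/2+(1+e^\epsilon)\delta/8\le\delta$. □

*Proof of Theorem 2.* If $T=1$, the bound is trivial. Otherwise condition on the data until the last step. Let $Z_{ti}=\max_j\xi_{tj}\|x_{ij}\|$. Lemma 2 gives
$$\mathbb E[Z_{ti};\,Z_{ti}>1/\gamma]\le2\gamma,\qquad\mathbb E[Z_{ti}^2;\,Z_{ti}\le1/\gamma]\le1+\ln T.\tag{2}$$

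*Truncation error.* Integrating the tail of $\xi_{tj}$ gives $\mathbb E\|\hat u_{tij}\|^2\le(1+2\ln T)\|x_{ij}\|^2$. For fixed $i$, the variables $\|\hat u_{tij}\|^2/T$ are independent and lie in $[0,1]$. By the Chernoff bound, record $i$ is ever retired with probability at most
$$\exp\big((e-1)(1+2\ln T)-8\ln T\big)\le\gamma^2.$$
Moreover,
$$\max_j\|\xi_{tj}x_{ij}-u_{tij}\|\le\gamma+Z_{ti}\mathbf 1[Z_{ti}>1/\gamma]+\gamma^{-1}\mathbf 1[i\text{ is retired}].$$
Hence $e_t=\max_j\|\xi_{tj}g_{tj}-\frac1n\sum_ic_{ti}u_{tij}\|$ has mean at most $4\gamma$.

*Quality of a step.* Let $\nu_t$ be the largest of the values $\sigma h_j(\pm G_{tj})$ over $j\in I_t$, or $0$ if $I_t$ is empty. Since $|I_t|\le nQ$, we have $\mathbb E\nu_t\le\tau$.

For $j\in I_t$ we have $\xi_{tj}h_j(g_{tj})\le h_j(z_{tj})+e_t+\nu_t$. For $j\notin I_t$ we have $\xi_{tj}h_j(g_{tj})\le e_t$. If block $j$ is selected, then $\langle g_t,v_t\rangle/3\ge h_j(z_{tj})-e_t-\nu_t$. So in all cases
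$$\tfrac13\langle g_t,v_t\rangle\ge\max_j\xi_{tj}h_j(g_{tj})-2e_t-2\nu_t-\tau.$$
The weights $\xi_t$ are independent of $g_t$, and $\langle g_t,\theta^*\rangle\le(\sum_jh_j(g_{tj})^2)^{1/2}$. Lemma 2 therefore gives $\mathbb E\langle g_t,\theta^*-v_t\rangle\le24\gamma+9\tau$.

*Empirical risk.* We have $|\langle x_i,v_t\rangle|\le3Z_{ti}$. By (2), each minimum in Lemma 1 has mean at most $\frac{9\eta_t}{2\gamma}(1+\ln T)+12\gamma$. Thus $\mathbb E\hat L(\theta_T)-\hat L(\theta^*)=O(\gamma\ln T+\tau)$.

*Generalization.* Given the weights, $\theta_T$ lies in the set of sums $\sum_t\omega_tw_t$ in which each $w_t$ is supported on one block $j$ and has norm at most $3\xi_{tj}$. This set does not depend on the data. By (R) and Lemma 2,
$$\mathbb E[L(\theta_T)-\hat L(\theta_T)]\le6\sum_t\omega_t\,\mathbb E\max_j\xi_{tj}\|\zeta_j\|\le12/\sqrt n.$$
Finally $\tau=O(\lambda\sqrt{T(k+\lambda)}/(n\epsilon))$, and the choice of $T$ gives the bound. □

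**Remark:** The orthant rate is optimal up to logarithms when $p\ge q:=\lceil4n\epsilon\rceil$ and $\delta\le\epsilon$ (compare Arora et al., 2022). Draw $\theta^*$ uniformly from $\{0,q^{-1/2}\}^q$. Let $x$ be uniform on the first $q$ basis vectors, let $y=\langle\theta^*,x\rangle$, and use the absolute loss. Flipping one coordinate of $\theta^*$ changes $n/q$ records on average. It therefore moves the output law by at most $(n/q)(\epsilon+\delta)\le1/2$ in total variation, and the excess risk is at least $1/(4\sqrt q)$.

## 5. Private Risk Minimization over General Convex Sets with Logarithmic Dependence on Dimensions

### 5.1. A Characterization

**Definition 2.** Let $\alpha\le1/2$. A finite set $V\subset\mathcal C$ is an *$\alpha$-skeleton* if for every $\theta\in\mathcal C_1$ there is a random $v\in V$ with
$$\|\mathbb Ev-\theta\|\le\alpha\qquad\text{and}\qquad\mathbb E\,vv^\top\preceq(10/\alpha)I.$$
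Let $N(\alpha)$ be the smallest size of an $\alpha$-skeleton.

An $\alpha$-net of $\mathcal C_1$ is a skeleton. Points of $\mathcal C$ far outside the unit ball can give exponentially smaller ones.

**Theorem 3.** *For every constraint set $\mathcal C$ and every $\alpha\le1/2$:*

*(a) If an $\epsilon$-private learner for $\mathcal C$ has excess risk $\alpha/3$, then $\ln N(\alpha)\le2n\epsilon+O(\ln2p)$. For an $(\epsilon^2/2)$-zCDP learner, the same holds with $(n\epsilon)^2$ in place of $n\epsilon$.*

*(b) Let $H=\ln(3pN(\alpha))$. Some $\epsilon$-private learner for $\mathcal C$ has excess risk $22\alpha$ with $n=O(H^2/(\alpha^{10}\epsilon))$.*

Call a family of sets $\mathcal C\subset\mathbb R^p$ *nearly dimension independent* if, at $\epsilon=1$, every fixed excess risk is attainable with $\mathrm{polylog}(p)$ records. By Theorem 3, under pure or concentrated privacy this holds **if and only if $\ln N(\alpha)\le\mathrm{polylog}(p)$ for every fixed $\alpha$.**

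*Proof Idea:* For (a), privacy forces a single distribution to put mass near every target, in every norm that a feature distribution can induce. For (b), it is not enough to choose a point with small training loss, since a long vector can have enormous loss on rare features. We instead arrange that independent batches of data sample the same vector, and release it by a private vote.

*Proof of (a).* Fix $\theta\in\mathcal C_1$ and a matrix $\Sigma\succeq0$ of trace one, with eigenpairs $(\lambda_j,e_j)$. Let $x=\sum_j\pm\sqrt{\lambda_j}e_j$ with uniform signs, let $y=\langle\theta,x\rangle$, and use the absolute loss. By Khintchine's inequality, the excess risk of $v$ is at least $\|v-\theta\|_\Sigma/\sqrt2$, where $\|w\|_\Sigma^2=w^\top\Sigma w$. By Markov's inequality, the output lies in $E_{\theta,\Sigma}=\{v:\|v-\theta\|_\Sigma\le\alpha\}$ with probability at least $1/2$.

Let $\pi$ be the output law on one fixed data set. Group privacy gives $\pi(E_{\theta,\Sigma})\ge\kappa$, where $\kappa=\frac12e^{-n\epsilon}$. Under zCDP, Cauchy–Schwarz and the divergence of order 2 give $\kappa=\frac14e^{-(n\epsilon)^2}$.

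The sets $E_{\theta,\Sigma}$ are sublevel sets of quadratics, so they have VC dimension $d=O(p^2)$. By the net theorem of Haussler & Welzl (1987), some sample $V\subset\mathcal C$ of $O((d/\kappa)\ln(d/\kappa))$ points from $\pi$ meets every one of them.

For each $\theta$, we now have $\max_\Sigma\min_{v\in V}\|v-\theta\|^2_\Sigma\le\alpha^2$. The minimax theorem gives a random $v\in V$ with $\mathbb E(v-\theta)(v-\theta)^\top\preceq\alpha^2I$. Hence $V$ is an $\alpha$-skeleton. □

*Proof of (b).* Take a smallest skeleton, and replace each point of norm above $10p/\alpha^2$ by $0$. Since $\mathbb E\|v\|^2\le10p/\alpha$, this moves each mean in Definition 2 by at most $\alpha$. Call the new set $V$.

Let $\mathcal M$ be the convex set of laws $\mu$ on $V$ with second moment at most $(10/\alpha)I$, and let $\bar\mu$ denote the mean of $\mu$. Define
$$\Phi(\mu)=L(\bar\mu)+\frac\alpha2\|\bar\mu\|^2+\frac\alpha H\sum_v\mu(v)\ln\mu(v),$$
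and let $\mu^*$ minimize $\Phi$ over $\mathcal M$. Comparing with the law that represents $\theta^*$ gives $L(\bar\mu^*)\le L(\theta^*)+5\alpha$. First-order optimality gives, for all $\mu\in\mathcal M$,
$$\Phi(\mu)-\Phi(\mu^*)\ge\frac\alpha2\|\bar\mu-\bar\mu^*\|^2+\frac\alpha H\mathrm{KL}(\mu\|\mu^*).\tag{3}$$

Put $m=\lceil10/\alpha^3\rceil$, $s=\lceil mH/\alpha^4\rceil$ and $K=\lceil\frac8\epsilon\ln(22p|V|^m/\alpha^3)\rceil$. Correlated sampling (Holenstein, 2007) uses shared randomness to assign a sample $X(\nu)\sim\nu$ to every law $\nu$ on $V^m$, so that $\Pr[X(\nu)\ne X(\nu')]\le2\,\mathrm{TV}(\nu,\nu')$.

The algorithm splits the data into $K$ batches of size $s$. On batch $b$ it finds the minimizer $\mu_b$ of the empirical version of $\Phi$, and votes for $X_b=X(\mu_b^{\otimes m})$. The score of a tuple in $V^m$ is its number of votes, and an extra symbol $\perp$ has score $K/2$. The algorithm selects a candidate with probability proportional to $\exp(\epsilon\cdot\text{score}/2)$. It outputs the average of the selected tuple, or $0$ for $\perp$. One record affects one vote, so this is $\epsilon$-private.

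By (S) and (3), $\mathbb E\|\bar\mu_b-\bar\mu^*\|\le\alpha$ and $\mathbb E\,\mathrm{KL}(\mu_b\|\mu^*)\le2H/(\alpha^2s)$. Pinsker's inequality then gives $\Pr[X_b\ne X((\mu^*)^{\otimes m})]\le2\alpha$. So, except with probability $8\alpha$, some tuple has at least $3K/4$ votes. Also, for each fixed $\|x\|\le1$, the average $\bar X_b$ of the tuple $X_b$ satisfies
$$\mathbb E|\langle x,\bar X_b-\bar\mu^*\rangle|\le\sqrt{10/(\alpha m)}+\alpha\le2\alpha.\tag{4}$$

There are three cases.

- The selected score is at least $K/4$ below the maximum. This has probability at most $2|V|^me^{-\epsilon K/8}\le\alpha^3/(11p)$. The excess risk never exceeds $11p/\alpha^2$, so this case contributes at most $\alpha$.
- Otherwise, suppose $\perp$ is selected. Then no tuple has $3K/4$ votes, so this case contributes at most $8\alpha$.
- Otherwise, a tuple with more than $K/4$ votes is selected. Its excess risk is at most $5\alpha+\frac4K\sum_b\mathbb E_x|\langle x,\bar X_b-\bar\mu^*\rangle|$. By (4), this case contributes at most $13\alpha$.

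The total is $22\alpha$, and $n=sK$. □

### 5.2. Acute Sets

Call $\mathcal C$ *acute* if $\langle u,v\rangle\ge0$ for all $u,v\in\mathcal C$. Every subset of the orthant or of the semidefinite cone is acute. For such sets, the second moment condition can be dropped. Let $M(\alpha)$ be the least number of points of $\mathcal C$ whose convex hull comes within distance $\alpha$ of every point of $\mathcal C_1$. These points may have any length.

**Theorem 4.** *If $\mathcal C$ is acute and $\alpha\le1/10$, then*
$$M(5\alpha)\le N(5\alpha)\le M(\alpha)\big(2+\log_2(2p/\alpha^3)\big).$$

In particular, every acute cone with $\mathrm{poly}(p)$ generators is nearly dimension independent. Examples are graph Laplacians, and symmetric diagonally dominant matrices with nonnegative diagonal.

The first inequality is immediate. The second follows by counting the possible values in the next lemma.

**Lemma 3.** *Let $\mathcal C$ be acute and $\alpha\le1/10$. Suppose $\theta\in\mathcal C_1$ is within $\alpha$ of the convex hull of $a_1,\dots,a_M\in\mathcal C$. Then there is a random $v\in\mathcal C$ with $\|\mathbb Ev-\theta\|\le5\alpha$ and $\mathbb Evv^\top\preceq(2/\alpha)I$. Its nonzero values have the form $2^{-i}a_j$ with $i\in\mathbb Z_{\ge0}$, and have norm in $[\alpha,2p/\alpha^2]$.*

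*Proof.* Divide the nearby convex combination by $1+\alpha$. This gives $\theta'=\sum_jw_ja_j$ with $\sum_jw_j\le1$, $\|\theta'\|\le1$ and $\|\theta'-\theta\|\le2\alpha$. Discard the terms with $w_j=0$.

Put $t_j=1+\alpha\langle a_j,\theta'\rangle\ge1$. Let $v=a_j/t_j$ with probability $w_jt_j/(1+\alpha)$, and let $v=0$ otherwise. These probabilities sum to at most one. The mean $\theta'/(1+\alpha)$ is within $3\alpha$ of $\theta$.

The second moment is at most $\sum_j(w_j/t_j)a_ja_j^\top$. The nonzero eigenvalues of this matrix are eigenvalues of the matrix $(\langle a_j,a_l\rangle w_l/t_j)_{j,l}$. By acuteness, the latter has nonnegative entries. Its row sums are $\langle a_j,\theta'\rangle/t_j\le1/\alpha$. Hence $\mathbb Evv^\top\preceq I/\alpha$.

Round $1/t_j$ up to the nearest power $2^{-i}$. Keep the rounded point with probability $2^i/t_j$, and use $0$ otherwise. This preserves the mean and at most doubles the second moment. Finally, replace by $0$ all values of norm below $\alpha$ or above $2p/\alpha^2$. Since $\mathbb E\|v\|^2\le2p/\alpha$, this moves the mean by at most $2\alpha$. □

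## 6. Constraints with Polynomial Dependence on Dimensions

### 6.1. Packing Constraints

A constraint set $\mathcal C\subset\mathbb R^p_+$ is a *packing constraint* if $\theta\in\mathcal C$ and $0\le\theta'\le\theta$ imply $\theta'\in\mathcal C$. Let $S(\alpha)$ be the least $m\ge1$ such that every point of $\mathcal C_1$ is within $\alpha$ of the closed convex hull of the $m$-sparse points of $\mathcal C$.

**Theorem 5.** *Let $\mathcal C$ be a packing constraint and $\alpha\le1/110$.*

*(a) If $\delta\le1/(4np)$, every $(\epsilon,\delta)$-private learner with excess risk $\alpha^3/1024$ has*
$$1+n\epsilon\ge\alpha^{5/2}\sqrt{S(\alpha)-1}\,/\,256.$$

*(b) $\ln N(55\alpha)=O(S(\alpha)\ln(p/\alpha))$.*

*(c) If $\mathcal C$ is invariant under permutations of the coordinates, some $(\epsilon,\delta)$-private learner has excess risk $O(\alpha)$ with*
$$n=\mathrm{poly}\Big(\frac{\ln2p}\alpha\Big)\cdot\frac{\sqrt{S(\alpha)\ln(2/\delta)}}{\epsilon}.$$

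By (a), (b) and Theorem 3, a family of packing constraints is nearly dimension independent exactly when $S(\alpha)\le\mathrm{polylog}(p)$ for every fixed $\alpha$. The criterion is the same for $\delta=0$ and for $\delta=p^{-2}$. Under permutation invariance, the sample complexity is $\sqrt S/\epsilon$, up to logarithms and polynomial changes in the accuracy.

For the cube $[0,1]^p$, every $\theta\in\mathcal C_1$ has $\|\theta\|_1\le\sqrt p$, so it is a mixture of $\lceil\sqrt p\rceil$-sparse vertices. Conversely, the unit vector $\mathbf 1/\sqrt p$ has inner product at most $m/\sqrt p$ with any $m$-sparse point of the cube. Hence $S(\alpha)=\Theta(\sqrt p)$, and $\tilde\Theta(p^{1/4}/\epsilon)$ records are necessary and sufficient. The cube and the orthant have the same comparator set $\mathcal C_1$, so no function of that set alone can describe the cost of privacy.

### 6.2. Semidefinite and Second-Order Cones

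We identify symmetric $d\times d$ matrices, under the Frobenius norm, with $\mathbb R^p$ for $p=d(d+1)/2$.

**Theorem 6.** *(a) Let $\mathcal C$ be a self-dual cone. Suppose a unit vector $e$ satisfies $\langle e,v\rangle\ge r\|v\|$ on $\mathcal C$, where $r>0$. If $\delta\le1/(4np)$, every $(\epsilon,\delta)$-private learner with excess risk $1/32$ has $1+n\epsilon\ge r\sqrt p/91$.*

*(b) For the semidefinite cone, some $(\epsilon,\delta)$-private learner has excess risk $O(\alpha)$ with $n=O(\sqrt d\ln(2/\delta)/(\alpha^3\epsilon))$.*

For the semidefinite cone, take $e=I/\sqrt d$ and $r=1/\sqrt d$. Both bounds are then of order $\sqrt d=\Theta(p^{1/4})$. For the second-order cone $r=1/\sqrt2$, so the $\tilde O(\sqrt k/\epsilon)$ records used by Theorem 2 are necessary.

See Appendix A for the lower bounds and Appendix B for the upper bounds.

## 7. Discussion

Theorem 3 decides near dimension independence for all convex sets, but it is tight only up to a polynomial, and its algorithm is not efficient in general. Under concentrated privacy, we do not know whether $\tilde O(\sqrt{\ln N}/\epsilon)$ records always suffice at constant accuracy.

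Under $(\epsilon,\delta)$-privacy, our dimension dependent lower bounds cover packing constraints and self-dual cones, and they assume $\delta\le1/(4np)$. A geometric characterization for all convex sets in that model remains open.

Finally, Theorems 5(c) and 6 are tight in the dimension, but we have not optimized their dependence on the accuracy. We determine the full rate only for the orthant.

## A. Lower Bounds

Let $P_1,\dots,P_p$ be independent with $\Pr[P_j\le t]=t^a$ on $[0,1]$, and put $u=P-\mathbb EP$. Given $P$, let $z_1,\dots,z_n\in\{0,1\}^p$ be independent, each with independent coordinates and mean $P$.

**Lemma 4.** *Let $f$ be an $(\epsilon,\delta)$-private function of $z_1,\dots,z_n$ with $\|f\|\le1$. If $\delta\le1/(4np)$, then $\mathbb E\langle u,f\rangle^2\le(1+n\epsilon)^2$.*

*Proof.* Given the data, the $P_j$ are independent Beta variables, and they are independent of $f$. Their means are $\hat P_j=(a+\sum_iz_{ij})/(a+1+n)$, and their variances are at most $1/(4(a+n+2))$. Rearranging the formula for $\hat P$ gives
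$$(a+1)u=\sum_i(z_i-P)+(a+1+n)(P-\hat P).$$
Put $s^2=\mathbb E\langle u,f\rangle^2$ and $W_i=\langle u,f\rangle\langle z_i-P,f\rangle$. Take the inner product of the identity with $\langle u,f\rangle f$, and then take expectations. This gives $s^2\le\sum_i\mathbb EW_i+1/4$.

Define $W_i'$ like $W_i$, but with $f$ computed after resampling record $i$. Then $\mathbb EW_i'=0$ and $\mathbb E|W_i'|\le s/2$. Both variables are bounded by $p$ in absolute value. Applying privacy to the positive and negative parts gives
$$\mathbb EW_i\le\sinh(\epsilon)\,\mathbb E|W'_i|+2\delta p\le\epsilon s+2\delta p.$$
Hence $s^2\le n\epsilon s+3/4$, and so $s\le1+n\epsilon$. □

Both lower bounds use the loss $\ell(t)=-\min\{t,1\}$. Let $\bar x$ be the mean feature vector given $P$. Then $L(\theta)=-\langle\bar x,\theta\rangle$ on the unit ball, and $L(v)\ge-\min\{\langle\bar x,v\rangle,1\}$ for all $v$. We read $0/\|0\|$ as $0$.

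*Proof of Theorem 5(a).* We may assume $m=S(\alpha)-1\ge1$. By separation, there are $\theta\in\mathcal C_1$ and $\|g\|\le1$ such that, with $A=\langle g,\theta\rangle\le1$, every $m$-sparse $v\in\mathcal C$ has $\langle g,v\rangle\le A-\alpha$. Since $\mathcal C$ is a packing constraint, we may replace $g$ by its positive part.

Take $a=\alpha^2/64$ and $c=\frac12\mathbb EP_j=\frac a{2(1+a)}\ge\alpha^2/256$. Use the features $x_{ij}=g_j(c-z_{ij})$. The comparator with coordinates $\theta_j\mathbf 1[P_j<c]$ has expected inner product with $\bar x$ equal to
$$A\,\mathbb E(c-P_1)_+=cA\,\frac{c^a}{1+a}\ge cA\big(1-a-a\ln(4/a)\big)\ge cA(1-4\sqrt a)\ge cA-\frac{c\alpha}2.$$

Let $v$ be the output. The $m$ largest entries of the vector $(g_jv_j)_j$ sum to at most $A-\alpha$. They therefore contribute at most $c(A-\alpha)$ to $\langle\bar x,v\rangle$.

Let $w$ be the same vector with those $m$ entries set to zero, and let $f=w/\|w\|$. Then $\|w\|_\infty\le1/m$, so $\|w\|_1\ge m\|w\|^2$. The remaining contribution is
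$$-c\|w\|_1-\langle u,w\rangle\le-cm\|w\|^2+\|w\|\,|\langle u,f\rangle|\le\frac{\langle u,f\rangle^2}{4cm}.$$
By Lemma 4, the excess risk averaged over $P$ is at least $c\alpha/2-(1+n\epsilon)^2/(4cm)$. If it is at most $\alpha^3/1024\le c\alpha/4$, then $1+n\epsilon\ge c\sqrt{\alpha m}$. □

*Proof of Theorem 6(a).* Take $a=1$ and $x_i=(z_i-\frac12\mathbf 1)/\sqrt p-e/16$, so that $\bar x=u/\sqrt p-e/16$.

Let $\Pi$ be the projection onto $\mathcal C$. Self-duality gives $u=\Pi u-\Pi(-u)$. By symmetry,
$$\mathbb E\|\Pi u\|\ge\tfrac12\mathbb E\|u\|\ge\frac{\mathbb E\|u\|_1}{2\sqrt p}=\frac{\sqrt p}8.$$
So the comparator $\Pi u/\|\Pi u\|$ has expected risk at most $-1/16$.

The output $v$ has risk at least $-1$. Its risk is nonnegative unless $\langle u,v/\|v\|\rangle>r\sqrt p/16$. By Lemma 4 and Markov's inequality, the excess risk is at least
$$\frac1{16}-\frac{256(1+n\epsilon)^2}{r^2p}.$$
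This is at most $1/32$ only if $1+n\epsilon\ge r\sqrt p/91$. □

## B. Upper Bounds

In the next two proofs, $m=S(\alpha)$. Apply Lemma 3 with accuracy $2\alpha$ to any $\theta\in\mathcal C_1$. This gives a random $m$-sparse $v\in\mathcal C$ with
$$\|\mathbb Ev-\theta\|\le10\alpha,\qquad\mathbb Evv^\top\preceq I/\alpha,\qquad\|v\|\le p/\alpha^2.\tag{5}$$

*Proof of Theorem 5(b).* Round the coordinates of $v$ down to multiples of $\alpha/\sqrt p$. The result stays in $\mathcal C$ and moves by at most $\alpha$. Hence $M(11\alpha)\le(1+p^{5/2}/\alpha^3)^m$. Now apply Theorem 4. □

*Proof of Theorem 5(c).* Use the weights of Section 4.1 with $J=p$, so that $\beta:=\mathbb E\xi_j^2=1+\ln2p$. Products and quotients of vectors are taken coordinatewise. For a radius $R$ chosen below, let
$$A(\xi)=\{v\in\mathcal C:\ v\text{ is }m\text{-sparse},\ \|v/\xi\|\le R\}.$$
We first show that every fixed $\|g\|\le1$ satisfies
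$$\mathbb E\max_{v\in A(\xi)}\langle g,v\rangle\ge\langle g,\theta^*\rangle-13\alpha.\tag{6}$$

Set the coordinates of $\theta^*$ below $\alpha/\sqrt p$ to zero, and round the others down to powers of $1-\alpha$. The result $\theta\in\mathcal C_1$ is within $2\alpha$ of $\theta^*$. It has at most $W=O(\ln(p/\alpha)/\alpha)$ level sets.

Draw $v$ as in (5), independently of $\xi$. Within each level set $B$, rearrange $v$ so that its $i$-th largest entry $v_{(i)}$ sits at the $i$-th smallest $U_j$. Call the result $v'$. By permutation invariance, $v'\in\mathcal C$. Given $v$, the rearrangement is uniform among the permutations that fix $\theta$, so $v'$ also satisfies (5).

We have $\xi_j^{-2}\le U_j+1/(2p)$, and the $i$-th smallest $U_j$ in $B$ has mean $i/(|B|+1)$. Also $i\,v_{(i)}\le\sum_{j\in B}v_j$. Therefore
$$\mathbb E\sum_{j\in B}\frac{(v'_j)^2}{\xi_j^2}\le\mathbb E\sum_i\frac{2i\,v_{(i)}^2}{|B|}\le2\,\mathbb E\Big\langle v,\frac{\mathbf 1_B}{\sqrt{|B|}}\Big\rangle^2\le\frac2\alpha.$$
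With $R^2=2W/\alpha^4$, Markov's inequality gives $\Pr[v'\notin A(\xi)]\le\alpha^3$. By Cauchy–Schwarz, replacing $v'$ by $0$ on this event changes $\mathbb E\langle g,v'\rangle$ by at most $\alpha$. This proves (6).

Now run (1) with
$$T=\lceil(R^2\beta/\alpha)^2\rceil,\qquad\Gamma=R\beta/\alpha,\qquad\sigma=4\Gamma\sqrt{T\ln(2/\delta)}/(n\epsilon).$$
At step $t$, draw fresh weights $\xi_t$ and release
$$z_t=\frac1n\sum_ic_{ti}\,\xi_tx_i\,\mathbf 1[\|\xi_tx_i\|\le\Gamma]+\sigma G_t.$$
Let $v_t$ maximize $\langle z_t,v/\xi_t\rangle$ over $A(\xi_t)$, and output $\theta_T\in\mathcal C$. Privacy follows from (G).

Since $\mathbb E\|\xi_tx_i\|^2\le\beta$ and $\mathbb E\|G_t\|_\infty\le\sqrt{2\beta}$,
$$\mathbb E\sup_{v\in A(\xi_t)}|\langle z_t,v/\xi_t\rangle-\langle g_t,v\rangle|\le R\beta/\Gamma+\sigma R\sqrt{2m\beta}.$$
Every $v\in A(\xi_t)$ and every vector $x$ satisfy $|\langle x,v\rangle|\le R\|\xi_tx\|$. Hence Lemma 1, (6) and (R) bound the excess risk by
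$$2\gamma+15\alpha+2\sigma R\sqrt{2m\beta}+2\gamma R^2\beta+2R\sqrt{\beta/n}.$$
This is $O(\alpha)$ for the stated $n$. □

*Proof of Theorem 6(b).* Assume $\alpha\le1$. Let $\hat\Theta$ minimize $\hat L+\frac\alpha2\|\cdot\|^2$ over $\mathcal C_1$, and put $\Sigma=\hat\Theta+(\alpha/\sqrt d)I$. Draw $m=\lceil\alpha^{-2}\rceil$ independent vectors $w_i\sim\mathcal N(0,\Sigma)$, and output $\Theta_{priv}=\frac1m\sum_iw_iw_i^\top\succeq0$.

By (S), $\hat\Theta$ has excess risk $O(\alpha)$. For symmetric $X$ with $\|X\|_F\le1$, we have $|\langle X,\Sigma-\hat\Theta\rangle|\le\alpha$ and
$$\mathrm{Var}(w_i^\top Xw_i)=2\|\Sigma^{1/2}X\Sigma^{1/2}\|_F^2\le8.$$
So $\mathbb E|\langle X,\Theta_{priv}-\hat\Theta\rangle|\le4\alpha$, which proves the risk bound.

For privacy, let $\Sigma'$ come from a neighboring data set, and let $b_1,\dots,b_d$ be the eigenvalues of $\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$. Put $\Lambda=\ln(2/\delta)$. By (S), for the stated $n$,
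$$\|b\|\le\frac{2\sqrt d}{\alpha^2n}\le\frac{\epsilon}{6\Lambda\sqrt m}.$$
Take $q=1+2\Lambda/\epsilon$, so that $3\le q\le3\Lambda/\epsilon$ and $q|b_j|\le1/2$. The order-$q$ Rényi divergence between the two laws of $(w_1,\dots,w_m)$ is
$$m\sum_j\frac{q\ln(1+b_j)-\ln(1+qb_j)}{2(q-1)}\le mq\|b\|^2\le\frac\epsilon{12}.$$
The conversion in Section 3 gives $(\epsilon,\delta)$-privacy. □
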